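# Data processing for the infinite-dimensional Alpha-Beta Log-Determinant divergences

Claude

*Autonomous unpublished manuscript*

**Abstract**

A positive definite unitized trace class operator is the covariance of a Gaussian process. We ask which Alpha-Beta Log-Determinant (Log-Det) divergences $D_r^{(\alpha,\beta)}$ can never increase when two such processes pass through an arbitrary, possibly nonlinear, Markov kernel whose two outputs are again centered Gaussian. The answer depends on $r$ alone: this holds if and only if $|r|\le 1$. The range contains the affine-invariant Riemannian distance and ends at the Alpha Log-Det divergences. For every $|r|>1$ the inequality fails already for $3\times3$ matrices. The sharp expansion factor of the metric $\sqrt{D_{2\alpha}^{(\alpha,\alpha)}}$ is $\max(1,\sqrt{2\alpha})$. More generally, the additive divergences that satisfy the inequality correspond bijectively to the operator monotone functions on $(0,\infty)$ that vanish at $1$. The proofs rest on two constructions of Markov kernels between Gaussian pairs, one of which also gives the optimal rate of exact conversion of one pair into another.

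## 1. Introduction

Positive definite matrices and operators usually arise as covariances, and Log-Det divergences are a standard way to compare them. For matrices, the Alpha family was introduced in [3] and the Alpha-Beta family in [4]. Minh [1, 2] extended both to positive definite unitized trace class operators, and in [1] added a parameter $r$. We show that this parameter decides whether the divergence satisfies the data processing inequality.

**Alpha-Beta Log-Det divergences.** For $\lambda>0$ and $1+t(\lambda-1)>0$, put

$$g_t(\lambda)=\int_1^\lambda\frac{x-1}{1+t(x-1)}\,\frac{dx}{x}=\frac{\log(1-t+t\lambda)-t\log\lambda}{t(1-t)},\tag{1}$$

where the last expression is read by continuity at $t=0,1$. Let $X=(A+\gamma I,B+\gamma I)$ consist of two positive definite unitized trace class operators, and let $\lambda_j=\lambda_j(X)$ be the eigenvalues of $(B+\gamma I)^{-1/2}(A+\gamma I)(B+\gamma I)^{-1/2}$. For $\alpha,\beta\ge0$, $\alpha+\beta>0$ and $r\ne0$, Eqs. (17), (18), (20) and (21) of [1] read

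$$D_r^{(\alpha,\beta)}(X)=\frac1{(\alpha+\beta)^2}\sum_j g_\delta(\lambda_j^r),\quad \delta=\frac{\alpha}{\alpha+\beta},\qquad D_0^{(0,0)}(X)=\frac12\sum_j\log^2\lambda_j.\tag{2}$$

Three cases will recur.

1. The divergences $d_t=D_1^{(t,1-t)}$, $0\le t\le1$, are the Alpha Log-Det divergences. Up to a constant factor, $d_{1/2}$ is the Stein divergence.
2. The divergence $D_0^{(0,0)}$ is half the square of the affine-invariant Riemannian distance.
3. The divergences $D_{2\alpha}^{(\alpha,\alpha)}=\alpha^{-2}\sum_j\log\cosh(\alpha\log\lambda_j)$ are squares of metrics [1, Theorem 4].

**The question.** By the min-max principle, no divergence in (2) increases under a linear map followed by the addition of independent Gaussian noise. For the Stein and Riemannian cases, see [5]. However, a nonlinear operation can also turn two given Gaussian laws into two other Gaussian laws, and it cannot make them easier to tell apart. Which divergences in (2) respect all such operations?

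**Related work.** The $d_t$ are multiples of Rényi divergences between Gaussian measures [4, 6], so they do. Mu, Pomatto, Strack and Tamuz [9] proved that Rényi divergences govern Blackwell dominance in large samples for pairs with bounded log-likelihood ratio. They also showed that every additive divergence on those pairs that satisfies data processing is a mixture of Rényi divergences. Extensions to several distributions appear in [10, 11]. Theorems 3 and 4 below are modeled on [9] but do not follow from it. No nontrivial Gaussian pair has a bounded log-likelihood ratio, and a Log-Det divergence is defined only on Gaussian pairs, so every auxiliary pair in a proof must itself be Gaussian.

Catalysis for finite probability vectors was characterized by Klimesh and Turgut [12], and the use of positivity certificates for polynomials in that problem goes back to Turgut. The class of functions in Theorem 3 also appears in work on the sum of squared logarithms inequality [13, 14], where spectra are ordered by their elementary symmetric polynomials and no Markov kernels are involved.

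**Contributions of this work.** We answer the question for all parameters, give counterexamples in dimension three, and find the sharp expansion factor for the family of metrics. We also classify all additive divergences that satisfy the inequality, with no continuity assumption, and determine the optimal rate of exact conversion between two Gaussian pairs.

**Organization.** Section 2 states the main theorems. Section 3 reduces the existence of a Markov kernel to a question about Laplace transforms. Section 4 gives the two constructions, and Section 5 treats special cases. The proofs are collected in Appendix A.

## 2. Summary of main results

All Hilbert spaces are real and separable, of finite or infinite dimension.

**Definition 1 (Pairs).** *A pair is $X=(A+\gamma I,B+\gamma I)$, where $\gamma>0$, $A$ and $B$ are self-adjoint and trace class, and both operators are positive and invertible. We write $P_X,Q_X$ for the centered Gaussian laws on $\mathbb R^n$ or $\mathbb R^{\mathbb N}$ whose covariance matrices represent these operators in an orthonormal basis. The pair is nontrivial if $A\ne B$, and ordered if $A\ge B$ or $A\le B$.*

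Any two positive definite matrices of the same size form a pair. The direct sum $X\oplus Y$ is formed after rescaling both pairs to $\gamma=1$. It describes independent observations. We write $nX$ for the direct sum of $n$ copies of $X$.

**Definition 2 (Data processing).** *We write $X\succeq Y$ if a single Markov kernel sends $P_X$ to $P_Y$ and $Q_X$ to $Q_Y$. A real-valued function $\mathcal D$ on pairs is monotone if $X\succeq Y$ implies $\mathcal D(X)\ge\mathcal D(Y)$. It is additive if $\mathcal D(X\oplus Y)=\mathcal D(X)+\mathcal D(Y)$.*

*Remark* 1. A common $\gamma$ is necessary. In infinite dimensions, the laws with covariances $A+\gamma I$ and $B+\mu I$, $\gamma\neq\mu$, are mutually singular. A kernel can then identify its input and produce any pair at all.

**Theorem 1 (The threshold).** *Let $\alpha,\beta\ge0$, $\alpha+\beta>0$ and $r\ne0$.*

1. *If $|r|\le1$, then $D_r^{(\alpha,\beta)}$ is monotone. So is $D_0^{(0,0)}$.*
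2. *If $|r|>1$, there are ordered pairs $X\succeq Y$ of $3\times3$ matrices with $D_r^{(\alpha,\beta)}(X)<D_r^{(\alpha,\beta)}(Y)$.*
3. *For no value of $r$ is there such an example with $X$ ordered and with $X,Y$ of dimension at most two.*

**Theorem 2 (Sharp expansion factor).** *For every $\alpha\ge0$,*

$$\sup\left\{\frac{D_{2\alpha}^{(\alpha,\alpha)}(Y)}{D_{2\alpha}^{(\alpha,\alpha)}(X)}\ :\ X\succeq Y,\ X\text{ nontrivial}\right\}=\max(1,2\alpha).\tag{3}$$

*For $D_r^{(\alpha,0)}$ and $D_r^{(0,\beta)}$ with $|r|>1$, the corresponding supremum is infinite.*

The threshold is the one at which $x^r$ ceases to be operator monotone. The next theorem explains why.

**Theorem 3 (Classification).** *Let $\mathcal D$ be a real-valued function on all pairs, or only on the finite-dimensional pairs. The following are equivalent.*

1. *$\mathcal D$ is additive and monotone.*
2. *$\mathcal D(X)=\int_{[0,1]}d_t(X)\,d\nu(t)$ for a finite positive measure $\nu$.*
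3. *$\mathcal D(X)=\sum_j\int_1^{\lambda_j}\phi(x)\,dx/x$, where $\phi$ is operator monotone on $(0,\infty)$ and $\phi(1)=0$.*

*The measure $\nu$ and the function $\phi$ are unique.*

Theorems 2 and 3 depend on a converse to the monotonicity of the $d_t$. Let

$$J_X=\{t\in\mathbb R:\ 1+t(\lambda_j-1)>0\text{ for all }j\}.$$

This is an open interval containing $[0,1]$. Set $d_t(X)=\sum_jg_t(\lambda_j)$ for $t\in J_X$, and $d_t(X)=\infty$ otherwise.

**Theorem 4 (Catalysis and conversion rates).**

1. *If $d_t(X)>d_t(Y)$ for all $t\in[0,1]$, then $X\oplus C\succeq Y\oplus C$ for some finite-dimensional pair $C$. Conversely, the existence of such a $C$ implies $d_t(X)\ge d_t(Y)$ on $[0,1]$.*
2. *Let $X,Y$ be nontrivial, and let $m(n)$ be the largest integer $m\geq0$ with $nX\succeq mY$. Then*

$$\lim_{n\to\infty}\frac{m(n)}n=\inf_{t\in J_X}\frac{d_t(X)}{d_t(Y)}.\tag{4}$$

The last result requires neither an auxiliary pair nor repeated observations.

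**Theorem 5 (Log-majorization).** *Let $X,Y$ have dimension $n<\infty$. If the vector $(\log\lambda_j(X))$ majorizes the vector $(\log\lambda_j(Y))$, then $X\succeq Y$.*

*Remark* 2. The kernels in these theorems are exact, but they come from Blackwell's theorem and are not given by formulas. We do not determine the threshold in $r$ for unordered $2\times2$ pairs.

## 3. Gaussian pairs and Laplace transforms

**Reduction to eigenvalues.** A bounded operator $T$ induces a measurable linear map that replaces each of the two covariances $\Sigma$ by $T\Sigma T^*$. Its coordinates are series that converge in $L^2(P_X+Q_X)$. Hence $(P_X,Q_X)$ and

$$\Big(\bigotimes_j\mathcal N(0,\lambda_j),\ \bigotimes_j\mathcal N(0,1)\Big)$$

can be converted into each other, and the order $\succeq$ depends only on the eigenvalues. A kernel can delete any eigenvalues and can insert eigenvalues equal to $1$. Also, $X\succeq Y$ implies $X\oplus Z\succeq Y\oplus Z$. Converting one copy at a time gives

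$$X\oplus C\succeq Y\oplus C\quad\Longrightarrow\quad kX\oplus C\succeq kY\oplus C\quad\text{for all }k\ge1.\tag{5}$$

**The Hellinger transform.** Since $\sum_j|\lambda_j-1|<\infty$, Kakutani's theorem shows that $P_X$ and $Q_X$ are equivalent. Gaussian integration and martingale convergence give, for $t\in J_X$,

$$H_X(t):=\int\Big(\frac{dQ_X}{dP_X}\Big)^tdP_X=\prod_j\frac{\lambda_j^{t/2}}{(1-t+t\lambda_j)^{1/2}}=\exp\Big(-\frac{t(1-t)}2d_t(X)\Big).\tag{6}$$

The integral is infinite for $t\notin J_X$. Jensen's inequality, together with continuity at $t=0,1$, yields

$$X\succeq Y\quad\Longrightarrow\quad d_t(X)\ge d_t(Y)\quad\text{for all }t\in\mathbb R.\tag{7}$$

**Exponentially convex functions.** Let $\mathcal E$ be the set of finite functions on $(0,1)$ of the form $F(t)=\int_{\mathbb R}e^{-tx}d\sigma(x)$ with $\sigma$ a positive measure. By the Bernstein–Widder theorem [15], a continuous function $F$ lies in $\mathcal E$ if and only if $F((s+t)/2)$ is a positive semidefinite kernel. Thus $\mathcal E$ is a convex cone closed under products. It is also closed under pointwise limits and under integration against positive measures, whenever the result is finite and continuous.

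The cone contains $e^{ct}$ for every real $c$. If $\ell$ is affine and positive on $(0,1)$ and $a>0$, it contains

$$\ell^{-a}=\frac1{\Gamma(a)}\int_0^\infty y^{a-1}e^{-y\ell}\,dy.$$

It follows from (6) that

$$H_X^\theta\in\mathcal E\qquad\text{for every real }\theta\ge0.\tag{8}$$

The following is a reformulation of Blackwell's theorem. Compare the perfected log-likelihood ratio of [9].

**Lemma 1.** *We have $X\succeq Y$ if and only if $\dfrac{H_Y(t)-H_X(t)}{t(1-t)}\in\mathcal E$.*

## 4. Markov kernels between Gaussian pairs

The first construction deforms the characteristic polynomial $\chi_X(x)=\prod_j(x-\lambda_j(X))$. The direction is chosen so that the factor $t(1-t)$ in Lemma 1 cancels.

**Proposition 1.** *Let $Y$ have finite dimension $n\ge2$. Suppose that*

$$\chi_\theta(x)=\chi_Y(x)-\theta x(x-1)^{n-2}$$

*has $n$ positive roots, counted with multiplicity, for every $\theta\in[0,\varepsilon]$. If $\chi_X=\chi_\varepsilon$, then $X\succeq Y$.*

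The second construction starts from the function $d_t(X)-d_t(Y)$. A positive function need not lie in $\mathcal E$. Under the hypothesis below, this one does after multiplication by a large power of a Gaussian Hellinger transform.

**Proposition 2.** *Let $Z$ be a nontrivial two-dimensional pair with eigenvalues $\lambda_-\le1\le\lambda_+$. Let $X$ be nontrivial, and suppose that for some $\varepsilon>0$,*

$$(1+\varepsilon)\,d_t(Y)\le d_t(X)<\infty\qquad\text{for all }t\in J_Z.\tag{9}$$

*Then $X\oplus NZ\succeq Y\oplus NZ$ for some integer $N$.*

## 5. Special cases

*5.1. The mixing measures*

**Proposition 3.** *For $D_0^{(0,0)}$, the measure $\nu$ of Theorem 3 is Lebesgue measure. For $D_r^{(\alpha,\beta)}$ with $0<r<1$, it has density*

$$\frac{r\sin\pi r}{\pi}\cdot\frac{t^r(1-t)^r}{\alpha^2(1-t)^{2r}+2\alpha\beta\,t^r(1-t)^r\cos\pi r+\beta^2t^{2r}}.\tag{10}$$

**Corollary 1.** *Among the affine-invariant Finsler distances $(\sum_j|\log\lambda_j|^p)^{1/p}$, $1\le p<\infty$, only the Riemannian distance, $p=2$, is monotone.*

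*5.2. An explicit counterexample*

Let $X=(\operatorname{diag}(20,20,49),5I)$ and $Y=(\operatorname{diag}(16,35,35),5I)$. Their eigenvalues are $(4,4,9.8)$ and $(3.2,7,7)$, and

$$\chi_X(x)=\chi_Y(x)-0.6\,x(x-1).$$

Every proper convex combination of these polynomials alternates in sign at $3.2,\ 4,\ 7,\ 9.8$, so it has three positive roots. Proposition 1 gives $X\succeq Y$. Both spectra have the same product, and therefore

$$D_2^{(1,1)}(Y)-D_2^{(1,1)}(X)=\log\frac{\prod_j(1+\lambda_j(Y)^2)}{\prod_j(1+\lambda_j(X)^2)}=\log\frac{28100}{28044.56}>0.$$

*5.3. Diagonalization*

For a positive definite matrix $A$, let $\operatorname{Eig}(A)$ be the diagonal matrix of its eigenvalues in decreasing order. Lidskii's theorem [16, Chapter III] states that $\log\lambda(AB^{-1})$ majorizes $\log\lambda^\downarrow(A)-\log\lambda^\downarrow(B)$. Theorem 5 therefore gives

$$(A,B)\succeq(\operatorname{Eig}(A),\operatorname{Eig}(B)).$$

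For matrices, the diagonalization inequality of [1, Theorem 22] thus holds for every $f$-divergence between the Gaussian laws, including total variation.

## Appendix A. Proofs of main results

### Appendix A.1. Proofs for the constructions

***Proof of Lemma 1.*** Put $b_X(x)=\int\min(dP_X,e^x\,dQ_X)$, a continuous function of $x\in\mathbb R$. Blackwell's theorem for pairs of probability measures on standard Borel spaces [7, 8] states that $X\succeq Y$ if and only if $b_X\le b_Y$ on $\mathbb R$. For $p,q>0$ and $0<t<1$,

$$\int_{\mathbb R}e^{-tx}\min(p,e^xq)\,dx=\frac{p^{1-t}q^t}{t(1-t)}.$$

Hence $(H_Y-H_X)/(t(1-t))$ is the two-sided Laplace transform of $b_Y-b_X$. The claim follows from the uniqueness of this transform. $\square$

***Proof of Proposition 1.*** Let $\lambda_j(\theta)$ be the roots of $\chi_\theta$, and put

$$\Pi_\theta(t)=\prod_j\big(1-t+t\lambda_j(\theta)\big)=(-t)^n\chi_\theta(1-1/t)=\Pi_0(t)+\theta t(1-t).$$

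The product of the roots, $c=\Pi_\theta(1)$, does not depend on $\theta$. By (6),

$$\frac{H_Y(t)-H_X(t)}{t(1-t)}=\frac{c^{t/2}}2\int_0^\varepsilon\Pi_\theta(t)^{-3/2}\,d\theta.$$

Each $\Pi_\theta$ is a product of affine functions that are positive on $(0,1)$. The right side therefore lies in $\mathcal E$, and Lemma 1 applies. $\square$

***Proof of Proposition 2.*** Write $R(t)=d_t(X)-d_t(Y)$. We approximate $R$ from below, in the order defined by $\mathcal E$, by a positive rational function. We then apply a positivity certificate to its numerator.

*Step 1: an integral formula.* The finiteness in (9) places all eigenvalues of $X$ and $Y$ in $[\lambda_-,\lambda_+]$. Let $S=(\log\lambda_-,\log\lambda_+)$. For $s\in S\cup\{0\}$ and $t\in J_Z$, put

$$k_s(t)=\frac{|e^s-1|}{1+t(e^s-1)}.$$

Let $n_X(s)$ count the indices $j$ for which $s$ lies strictly between $0$ and $\log\lambda_j(X)$. Then $\int n_X=\sum_j|\log\lambda_j(X)|<\infty$, and (1) gives $d_t(X)=\int_Sk_s(t)n_X(s)\,ds$. If $n_\pm$ are the positive and negative parts of $n_X-n_Y$, then

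$$R=\int_Sk_s\,n_+(s)\,ds-\int_Sk_s\,n_-(s)\,ds.$$

The function $n_-$ vanishes near each nonzero endpoint of $S$. To see this, suppose that $\lambda_+>1$, and let $\kappa$ be the multiplicity of $\lambda_+$ in $X$ minus its multiplicity in $Y$. Eigenvalues accumulate only at $1$, so $n_X-n_Y=\kappa$ just below $\log\lambda_+$. As $t\downarrow-1/(\lambda_+-1)$, we have $R(t)=\kappa g_t(\lambda_+)+O(1)$ and $g_t(\lambda_+)\to+\infty$. Since $R\ge0$, it follows that $\kappa\ge0$. The other endpoint is treated in the same way.

*Step 2: compactifying $J_Z$.* Set

$$\ell_\pm(t)=1+t(\lambda_\pm-1),\qquad \ell=\ell_++\ell_-,\qquad w=\ell_+/\ell.$$

The map $t\mapsto w$ is a bijection from $J_Z$ onto $(0,1)$, also when $J_Z$ is a half-line. For $s\in S$, write $e^s=\tau_s\lambda_++(1-\tau_s)\lambda_-$ with $0<\tau_s<1$. Then

$$1+t(e^s-1)=\ell\,a_s(w),\qquad a_s(w)=\tau_sw+(1-\tau_s)(1-w).$$

Hence $\ell k_s=K_s(w)$, where $K_s=|e^s-1|/a_s$ is continuous on $[0,1]$. We set $K_0=0$. For $s\in S$,

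$$|e^s-1|\le K_s(w)\le\frac{(\lambda_+-\lambda_-)\,|e^s-1|}{\min(e^s-\lambda_-,\ \lambda_+-e^s)}.\tag{A.1}$$

The right side is bounded as long as $s$ stays away from the nonzero endpoints of $S$.

For $w\in[0,1]$, put $F_\pm(w)=\int_SK_s(w)n_\pm(s)\,ds\in[0,\infty]$. By Step 1 and (A.1), $F_-$ is finite and continuous. For $0<w<1$, (9) and (A.1) give

$$F_+(w)-F_-(w)=\ell R\ \ge\ c:=\frac{\varepsilon}{1+\varepsilon}\int_S|e^s-1|\,n_X(s)\,ds>0.$$

Since $a_s(w)\ge(1-w)a_s(0)$,

$$F_+(0)\ge(1-w)F_+(w)\ge(1-w)(F_-(w)+c).$$

Letting $w\to0$, and arguing symmetrically at $w=1$, we obtain $F_+-F_-\ge c$ on all of $[0,1]$.

*Step 3: a rational minorant.* For $h=2^{-i}$, let $\underline s$ and $\overline s$ be the results of rounding $s$ to a multiple of $h$, toward $0$ and away from $0$ respectively. For all small $h$, the points $\overline s$ with $n_-(s)>0$ lie in $S$ and stay uniformly away from its nonzero endpoints. Define

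$$R_h=\int k_{\underline s}\,n_+(s)\,ds-\int k_{\overline s}\,n_-(s)\,ds.$$

This is a finite linear combination of functions $k_{s_1},\dots,k_{s_q}$ with $s_1,\dots,s_q\in S\setminus\{0\}$. In particular, $\ell R_h$ extends to a continuous function $F_h$ of $w\in[0,1]$.

If $s'$ lies between $0$ and $s$, then

$$k_s(t)-k_{s'}(t)=\frac{|e^s-e^{s'}|}{(1+t(e^s-1))(1+t(e^{s'}-1))}.\tag{A.2}$$

The right side belongs to $\mathcal E$, so $R-R_h\in\mathcal E$. It is also nonnegative on $J_Z$, so $F_h$ increases as $h\downarrow0$. By monotone convergence in the first integral and bounded convergence in the second, $F_h\to F_+-F_-$ at every point of $[0,1]$. The relatively open sets $\{F_h>0\}$ therefore increase and cover $[0,1]$. By compactness, we can fix $h$ with $F_h>0$ on $[0,1]$.

*Step 4: the certificate.* Write $F_h=U/\prod_{j=1}^qa_{s_j}$, where $U$ is a polynomial that is strictly positive on $[0,1]$. Bernstein's theorem (see [17]) states that, for all large $M$, such a polynomial can be written as

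$$U(w)=\sum_{k=0}^Mc_kw^k(1-w)^{M-k},\qquad c_k\ge0.$$

Take $M\ge q$. In the variable $t$, we get

$$\frac{R_h}{(\ell_+\ell_-)^M}=\ell^{\,q-1-M}\prod_{j=1}^q\frac1{1+t(e^{s_j}-1)}\ \sum_{k=0}^Mc_k\,\ell_+^{\,k-M}\ell_-^{\,-k}.$$

Every affine factor on the right is positive on $(0,1)$ and has a nonpositive exponent, so this function lies in $\mathcal E$. Put $N=2M$. By (6), $H_{NZ}=(\lambda_+\lambda_-)^{Mt}(\ell_+\ell_-)^{-M}$. Therefore

$$H_{NZ}R=H_{NZ}R_h+H_{NZ}(R-R_h)\in\mathcal E.$$

*Step 5: the kernel.* By (6), $H_X=H_Y\exp(-t(1-t)R/2)$. Integrating the derivative of $H_X^\theta H_Y^{1-\theta}$ with respect to $\theta$ gives

$$\frac{H_{Y\oplus NZ}-H_{X\oplus NZ}}{t(1-t)}=\frac12H_{NZ}R\int_0^1H_X^\theta H_Y^{1-\theta}\,d\theta.$$

This lies in $\mathcal E$ by Step 4 and (8), and Lemma 1 applies. $\square$

### Appendix A.2. Proofs for the comparison of pairs

***Proof of Theorem 4.*** (1) The hypothesis makes $X$ nontrivial. By continuity, there are $\varepsilon,\eta>0$ such that $(1+\varepsilon)d_t(Y)\le d_t(X)<\infty$ on $(-\eta,1+\eta)$. This interval is $J_Z$ for the pair $Z$ with eigenvalues $(1+1/\eta)^{\pm1}$. Proposition 2 supplies $C=NZ$. The converse follows from (7) and additivity.

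(2) Let $\varrho$ be the infimum in (4). By (7), $m(n)\le n\varrho$, which settles the case $\varrho=0$. Otherwise, choose positive integers $a,b$ with $a/b<\varrho$. Let $Z$ have as its eigenvalues the minimum and maximum of $\{1\}\cup\{\lambda_j(X)\}$. Then $J_Z=J_X$ and $X\succeq Z$. Proposition 2, applied to $bX$ and $aY$, and (5) give an integer $N$ such that

$$(kb+N)X\succeq kbX\oplus NZ\succeq kaY\oplus NZ\succeq kaY\qquad\text{for all }k.$$

Since $m(n)$ is nondecreasing, $\liminf m(n)/n\ge a/b$. Now let $a/b\uparrow\varrho$. $\square$

***Proof of Theorem 5.*** A majorized vector is reached by finitely many steps, each of which moves two coordinates closer together and preserves their sum [16, Chapter II]. It therefore suffices to treat $n=2$. In that case, the eigenvalues of $X$ and $Y$ have the same product, and the sum for $X$ exceeds the sum for $Y$ by some $\varepsilon\ge0$. Thus $\chi_X=\chi_Y-\varepsilon x$. The quadratic $\chi_Y-\theta x$ has two positive roots for every $\theta\ge0$, so Proposition 1 applies. $\square$

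### Appendix A.3. Proof of the classification

We use Löwner's theorem [16, Chapter V] in the following form. A function $\phi$ on $(0,\infty)$ with $\phi(1)=0$ is operator monotone if and only if

$$\phi(x)=\int_{[0,1]}\frac{x-1}{1+t(x-1)}\,d\nu(t)\tag{A.3}$$

for a finite positive measure $\nu$.

***Proof of Theorem 3.*** Statements 2 and 3 are equivalent by (1), (A.3) and Tonelli's theorem. Statement 2 implies statement 1 by (7).

Assume statement 1, and write $d(X)\in C[0,1]$ for the function $t\mapsto d_t(X)$. If $d(X)>d(Y)$ everywhere, then Theorem 4(1) and additivity give $\mathcal D(X)\ge\mathcal D(Y)$.

The same conclusion holds when $d(X)\ge d(Y)$. Indeed, let $X_0$ be the one-dimensional pair with eigenvalue $2$, so that $d(X_0)>0$. Comparing $nX\oplus X_0$ with $nY$ gives $n\mathcal D(X)+\mathcal D(X_0)\ge n\mathcal D(Y)$, and we let $n\to\infty$.

The functions $(d(X)-d(Y))/n$ form a vector space $V\subset C[0,1]$ over $\mathbb Q$. By the preceding paragraph and additivity,

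$$\Psi\Big(\frac{d(X)-d(Y)}n\Big)=\frac{\mathcal D(X)-\mathcal D(Y)}n$$

is a well-defined positive $\mathbb Q$-linear functional on $V$. Since $V$ contains the strictly positive function $d(X_0)$, the functional $\Psi$ is bounded in the supremum norm.

The closure of $V$ is a real subspace that contains $t\mapsto g_t(\lambda)$ for every $\lambda>0$. Differentiating in $\lambda$ shows that it contains $t\mapsto(1+at)^{-1}$ for small $a\neq0$, and hence also for $a=0$. Repeated differentiation at $a=0$ shows that it contains all monomials. Thus $V$ is dense in $C[0,1]$.

A strictly positive continuous function is therefore a uniform limit of positive elements of $V$, so the continuous extension of $\Psi$ is positive. The Riesz representation theorem gives $\nu$. It is unique by density, and $\phi$ is determined by the values of $\mathcal D$ on one-dimensional pairs. $\square$

### Appendix A.4. Proofs for the Alpha-Beta divergences

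By (1), $g_\delta(1/\lambda)=g_{1-\delta}(\lambda)$. We may therefore assume $r>0$. Exchanging the two members of every pair preserves $\succeq$ and inverts all eigenvalues, so we may also replace $\delta$ by $1-\delta$. Up to the factor $(\alpha+\beta)^{-2}$, the divergence is $\sum_jf(\lambda_j)$, where

$$f(x)=g_\delta(x^r),\qquad\phi(x)=xf'(x)=r\,\frac{x^r-1}{1+\delta(x^r-1)}.\tag{A.4}$$

***Proof of Theorem 1.*** (1) For $0<r\le1$, the function $\phi$ is the composition of $x^r$ with $r(y-1)/(1+\delta(y-1))$, and both are operator monotone on $(0,\infty)$. For $D_0^{(0,0)}$ we have $\phi=\log$. Theorem 3 applies in both cases.

(2) Let $r>1$ and $\delta>0$. Put

$$\psi(x)=(x-1)\phi(x)=\frac r\delta\big(x-1-u(x)\big),\qquad u(x)=\frac{x-1}{1-\delta+\delta x^r}.$$

The function $u$ is positive on $(1,\infty)$ and tends to $0$ at infinity. A positive concave function on $(1,\infty)$ is nondecreasing, so $u$ is not concave. Hence $\psi''<0$ on some open interval $\Omega\subset(1,\infty)$.

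Let $Y$ have three distinct eigenvalues $\lambda_1,\lambda_2,\lambda_3\in\Omega$. For small $\theta$, the roots $\lambda_j(\theta)$ of $\chi_Y(x)-\theta x(x-1)$ remain simple and lie in $\Omega$, and

$$\lambda_j'(0)=\frac{\lambda_j(\lambda_j-1)}{\chi_Y'(\lambda_j)}.$$

By the mean value theorem for divided differences, there is $\xi\in\Omega$ with

$$\frac d{d\theta}\Big|_{\theta=0}\sum_jf(\lambda_j(\theta))=\sum_j\frac{\psi(\lambda_j)}{\chi_Y'(\lambda_j)}=\frac{\psi''(\xi)}2<0.$$

For small $\varepsilon>0$, the pair $X$ with eigenvalues $\lambda_j(\varepsilon)$ thus has smaller divergence than $Y$. Yet $X\succeq Y$ by Proposition 1. Both pairs are ordered.

(3) We may assume that both pairs have dimension two and that $\lambda_1(X)\ge\lambda_2(X)\ge1$. If $X\succeq Y$, then (7) gives $J_X\subset J_Y$, and so $1\le\lambda_j(Y)\le\lambda_1(X)$. For $\lambda\ge1$ we have $tg_t(\lambda)\to\log\lambda$ as $t\to\infty$. Hence (7) also gives

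$$\sum_j\log\lambda_j(Y)\le\sum_j\log\lambda_j(X).$$

Thus $\log\lambda(X)$ weakly majorizes $\log\lambda(Y)$. By (A.4), the function $s\mapsto f(e^s)$ is convex and increasing on $[0,\infty)$. It follows that $\sum_jf(\lambda_j(Y))\le\sum_jf(\lambda_j(X))$. $\square$

***Proof of Theorem 2.*** For $\alpha\le1/2$, use Theorem 1 and take $Y=X$. Now let $r=2\alpha>1$, and write $D=D_{2\alpha}^{(\alpha,\alpha)}$. Integrating $\tanh y\le\tanh(ry)\le r\tanh y$ for $y\ge0$ gives

$$r\log\cosh y\le\log\cosh(ry)\le r^2\log\cosh y.$$

Taking $y=|\log\lambda_j|/2$ and summing, we obtain $d_{1/2}/r\le D\le d_{1/2}$. If $X\succeq Y$, then by (7),

$$D(Y)\le d_{1/2}(Y)\le d_{1/2}(X)\le rD(X).$$

For the lower bound, suppose that $d_t(X)>d_t(Y)$ on $[0,1]$. Theorem 4(1) and (5) give $kX\oplus C\succeq kY\oplus C$ for a fixed $C$ and all $k$. Letting $k\to\infty$ shows that the supremum is at least $D(Y)/D(X)$. This observation applies to every divergence in (2).

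Let $W_s$ have eigenvalues $e^s$ and $e^{-s}$. With $v=4t(1-t)\in[0,1]$,

$$d_t(W_s)=\frac4v\log\big(1+v\sinh^2(s/2)\big).$$

This expression decreases in $v$, so

$$8\log\cosh(s/2)\le d_t(W_s)\le4\sinh^2(s/2).$$

Fix $L>0$, and define $s_n>0$ by $4(n+1)\sinh^2(s_n/2)=8\log\cosh(L/2)$. Then $d_t(W_L)>d_t(nW_{s_n})$ on $[0,1]$. The supremum in (3) is therefore at least

$$\lim_{n\to\infty}\frac{D(nW_{s_n})}{D(W_L)}=\frac{8\log\cosh(L/2)}{2\alpha^{-2}\log\cosh(\alpha L)},$$

which tends to $2\alpha$ as $L\to\infty$.

For the last assertion, take $\delta=0$ and $r>1$. Let $Y$ have the single eigenvalue $L>2$, so that $d_t(Y)\le g_0(L)<L$ on $[0,1]$. With $X_0$ as in Appendix A.3, there is $n=O(L)$ such that $d_t(nX_0)>d_t(Y)$ on $[0,1]$. The divergence of $nX_0$ is $O(L)$, whereas that of $Y$ has order $L^r$. Their ratio is unbounded. $\square$

***Proof of Proposition 3.*** Lebesgue measure in (A.3) gives $\phi=\log$. For $0<r<1$, put $z=1/(1-x)$, so that (A.3) becomes $\phi=\int(t-z)^{-1}d\nu(t)$. As $z$ approaches $t\in(0,1)$ from the upper half-plane, $x^r$ tends to $y=((1-t)/t)^re^{i\pi r}$. By (A.4) and Stieltjes inversion, $\nu$ has density

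$$\frac{r\operatorname{Im}y}{\pi\,|1-\delta+\delta y|^2}$$

on $(0,1)$. There are no atoms at the endpoints, because $\nu(\{0\})=\lim_{x\to\infty}\phi(x)/x=0$ and $\nu(\{1\})=-\lim_{x\to0}x\phi(x)=0$. Dividing by $(\alpha+\beta)^2$ gives (10). $\square$

***Proof of Corollary 1.*** The $p$-th power of the distance is additive. If it is monotone, Theorem 3 shows that $\phi(x)=p\operatorname{sgn}(\log x)|\log x|^{p-1}$ has the form (A.3) with $\nu\neq0$. Then $\phi'(1)=\nu([0,1])$ is finite and positive, which forces $p=2$. The case $p=2$ is contained in Theorem 1. $\square$
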